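# A second critical dimension for radial conductivities at a power-law Darcy minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a linear conductivity functional in the nonlinear Darcy problem on a ball in $\mathbb R^d$. The conductivity is radial with Sobolev smoothness $s$, the reference potential has a power-law minimum of order $p\ge2$, and the weight is nonzero at that minimum. For even $p\ge 4$ and large $s$, the minimax rate is known to be parametric exactly when $d>2p$. At fixed $s$ there is a second critical dimension: over the positive radial conductivities in a Sobolev ball, the rate is parametric exactly when $2p<d\le 4s-2p$. We find the risk up to constants for every $s\ge0$. It has new logarithmic factors at $s=d/2\le p$ and does not tend to zero for $s\le1/2$. Under fixed ellipticity bounds and for $s>0$, the rate is instead parametric exactly when $d>2p$ and $2s(d-2p+3)\ge3d$. For $s<d/2$ outside that range, the risk is an explicit power of $N$ times $\exp(-\Theta(\sqrt{\log N}))$.

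## 1 Model and results

High dimension helps in the linearized Darcy problem. Schubr [9] showed that, at a minimum of order $p$, a linear functional of the conductivity becomes estimable at the parametric rate once $d>2p$. The same paper transfers its rates to the nonlinear radial experiment when the smoothness is large in terms of $d$ and $p$. We ask whether $2p$ is still the only critical dimension when the smoothness is held fixed. It is not. A highly conducting core hides changes in its own conductivity, and this destroys the parametric rate in high dimension. If the contrast is bounded, thin concentric layers give a different obstruction.

Let $\Omega$ be the unit ball in $\mathbb R^d$, $d\ge2$, and fix a real $p\ge2$. A conductivity is a positive function $f$ with $f,1/f\in L^\infty(\Omega)$. Its potential $u_f\in H_0^1(\Omega)$ solves
$$\operatorname{div}(f\nabla u_f)=(d+p-2)|x|^{p-2},$$
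so that $u_1=(|x|^p-1)/p$. We observe $u_f$ in Gaussian white noise on $L^2(\Omega)$ at level $\delta=N^{-1/2}$. We estimate $\Phi(f)=\int f\psi$, where $\psi\in C_c^\infty(\Omega)$ and $\psi(0)\ne0$. For fixed $\eta>0$ and $K>1$ put
$$\mathcal F=\{\text{radial conductivities } f:\|f-1\|_{H^s(\Omega)}\le\eta\},\qquad \mathcal F_K=\{f\in\mathcal F:K^{-1}\le f\le K\}.$$
Write $\mathfrak R_N$ for the minimax mean absolute error over a class. The linearized rate of [9], proved there for even $p\ge4$ and all $s\ge0$, is
$$\mathfrak r_N=\begin{cases}N^{-(2s+d)/(4s+4p)},&d<2p,\\ \sqrt{\log N/N},&d=2p,\\ N^{-1/2},&d>2p.\end{cases}$$

**Theorem 1.** *For every $s\ge0$ and $\eta>0$, as $N\to\infty$,*
$$\mathfrak R_N(\mathcal F)\asymp\begin{cases}1,&s\le1/2,\\ N^{-(2s+d)/(4(d+p-s))}+N^{-1/2},&1/2<s<d/2,\\ (\log^2N/N)^{d/(d+2p)},&s=d/2<p,\\ \sqrt{\log^3N/N},&s=d/2=p,\\ N^{-1/2},&s=d/2>p,\\ \mathfrak r_N,&s>d/2.\end{cases}$$
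*In particular, the risk is of order $N^{-1/2}$ if and only if $2p<d\le4s-2p$.*

**Theorem 2.** *Fix $s>0$, $\eta>0$ and $K>1$. If $s\ge d/2$, then $\mathfrak R_N(\mathcal F_K)\asymp\mathfrak r_N$. If $s<d/2$, put*
$$\alpha=\frac{2sd}{3d+2s(d+2p-3)}.$$
*For $\alpha\ge1/2$ the risk is of order $N^{-1/2}$. For $\alpha<1/2$ there are $c,C>0$ such that, for large $N$,*
$$N^{-\alpha}e^{-C\sqrt{\log N}}\le\mathfrak R_N(\mathcal F_K)\le N^{-\alpha}e^{-c\sqrt{\log N}}.$$
*In particular, the risk is of order $N^{-1/2}$ if and only if $d>2p$ and $2s(d-2p+3)\ge3d$.*

For example, when $p=4$ the linearized rate is parametric for all $d\ge9$. Over $\mathcal F$ with $s=5$, the rate is parametric only for $9\le d\le12$. Over $\mathcal F_K$ with $s=2$, it is parametric only for $d\ge20$. The lower bounds pass to the corresponding classes without symmetry. The upper bounds are proved only for radial conductivities, and the constants $c,C$ in Theorem 2 are not matched.

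Theorem 1 contains [9, Theorem 2] and gives the exact range of $s$ in which its conclusion holds. From [9] we take the linearity of the radial model in $1/f$, the moment correction at the center, and the use of many annuli at $d=2p$. Nickl and Paternain [7] found the adjoint range obstruction to parametric Darcy inference, and Liu, Chang and Hu [5] obtained minimax rates at a nondegenerate minimum. The nonlinear upper bounds in [5, Theorems 3.4 and 3.7] allow nonradial conductivities but need at least $s>d/2+2$. Our case $p=2$ is their canonical model, up to a constant factor in the source. Bonito et al. [2] prove deterministic stability for rough coefficients under fixed ellipticity bounds.

Our estimator chooses its resolution according to the size of $f$. Ray and Schmidt-Hieber [8] found a related dependence on signal size for other pointwise nonlinearities. Section 6 combines the classical harmonic-mean law for layered media with the polynomial approximation and moment matching methods of Lepski, Nemirovski and Spokoiny [4] and Cai and Low [3].

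Below, $N$ is large, and constants may depend on $d,p,s,\eta,K$ and $\psi$. We use the composition estimate [1, Theorem 2.87]: if $G$ is smooth, $G(0)=0$ and $t>0$, then $\|G(v)\|_{H^t(\mathbb R)}\le C\|v\|_{H^t(\mathbb R)}$, with $C$ depending on $G$, $t$ and a bound for $\|v\|_\infty$.

## 2 A reduction to dyadic annuli

After spherical averaging and a change of sign, we may assume that $\psi$ is radial and $\psi(0)>0$. We identify radial functions with their profiles. On a fixed annulus their Sobolev norms are equivalent to those of the profiles, directly for integer orders and by interpolation otherwise. The potential is
$$u_f(r)=-\int_r^1\frac{t^{p-1}}{f(t)}\,dt,\tag{1}$$
since this function has flux $|x|^{p-2}x$.

Choose an even $\kappa\in C_c^\infty(-1,1)$ with $0\le\kappa\le1$, equal to one on $[-1/2,1/2]$ and on the support of the profile of $\psi$. Let $I=(1/8,1)$. Fix a compact interval $I_0\subset I$ containing the support of $\kappa(x)-\kappa(2x)$ in $x>0$. Put $a_j=2^{-j}$, $f_j(x)=f(a_jx)$ for $x\in I$, and
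$$M_j=\begin{cases}a_j^{s-d/2},&s<d/2,\\ (1+j)^{1/2},&s=d/2,\\ 1,&s>d/2.\end{cases}$$

**Lemma 1.** *For each $J\ge0$ there are functions $\chi_0,\dots,\chi_J$, supported in $I_0$ and bounded in $C^4$ independently of $J$, such that for all $f\in\mathcal F$,*
$$\Big|\Phi(f)-\sum_{j\le J}a_j^d\int\chi_jf_j\Big|\le Ca_J^{s+d/2}.\tag{2}$$
*On $\mathcal F_K$ the left side is also at most $Ca_J^d$. Uniformly on $\mathcal F$,*
$$\|f_j\|_{H^s(I)}\le CM_j,\tag{3}$$
$$\inf_{c\in\mathbb R}\|f_j-c\|_{H^s(I)}\le Ca_j^{s-d/2}\qquad\text{if }s<d/2+1,\tag{4}$$
$$\sum_{j\ge0}M_j^{-2}\|f_j\|_{L^\infty(I)}^2\le C\qquad\text{if }1/2<s<d/2.\tag{5}$$

*Proof.* Start with $\chi_j(x)=|S^{d-1}|x^{d-1}\psi(a_jx)(\kappa(x)-\kappa(2x))$. The part of $\psi$ left over, after dilation by $a_J$, is $\psi(a_Jy)\kappa(2|y|)$.

Subtract from this function a fixed nonnegative smooth radial bump, with profile supported in $I_0$, times a polynomial of degree at most $\lceil s\rceil$ in $|y|^2$. The relevant Gram matrix is positive definite. So there are bounded coefficients that make the difference $\Psi$ orthogonal to $|y|^{2i}$ for $0\le i\le\lceil s\rceil$. Absorb the subtracted term into $\chi_J$.

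The function $\Psi$ is uniformly bounded and supported in the unit ball. Being radial, it is orthogonal to all polynomials of degree at most $2\lceil s\rceil$. Hence $|\widehat\Psi(\omega)|\le C|\omega|^s$ for $|\omega|\le1$, and $\|\Psi(\cdot/a_J)\|_{\dot H^{-s}}\le Ca_J^{s+d/2}$. Pairing with an extension $h$ of $f-1$ satisfying $\|h\|_{H^s(\mathbb R^d)}\le C$ proves (2). Pairing with $f\le K$ gives $Ca_J^d$.

Decompose $h=\sum_{i\ge0}h_i$ into dyadic frequency bands and put $c_i=2^{is}\|h_i\|_2$, so that $\sum c_i^2\le C$. Bernstein's inequality and Plancherel's theorem give, for $0\le t\le s$,
$$\|D^l(h_i(a_j\cdot))\|_\infty\le C_l2^{(i-j)l}2^{i(d/2-s)}c_i,$$
$$\Big\|\sum_{i>j}h_i(a_j\cdot)\Big\|_{H^t(\mathbb R^d)}^2\le Ca_j^{2s-d}\sum_{i>j}4^{-(i-j)(s-t)}c_i^2.$$
Sum the first bound over $i\le j$ and take $t=s$ in the second. This proves (3), with Cauchy–Schwarz at $s=d/2$. Subtracting $h_i(0)$ gains a factor $2^{i-j}$ on the unit ball for each $i\le j$, which proves (4).

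For (5), take $1/2<t<s$ and $\nu=\min(s-t,d/2-s)$. The embedding $H^t(I)\subset L^\infty(I)$ gives
$$M_j^{-1}\|f_j\|_\infty\le C2^{-\nu j}+C\sum_i2^{-\nu|i-j|}c_i.$$
The right side is bounded in $\ell^2$ by Young's inequality. □

By (1), every $\varphi\in C_c^\infty(I)$ satisfies
$$\int\frac{\varphi}{f_j}=-a_j^{-p}\int u_f(a_jx)\,(x^{1-p}\varphi)'\,dx.$$
The right side pairs $u_f$ with a radial function of $L^2(\Omega)$ norm at most $Ca_j^{-p-d/2}\|\varphi'\|_2$. The data therefore supply
$$\int\frac{\varphi}{f_j}+\xi_j(\varphi),\qquad \operatorname{sd}\xi_j(\varphi)\le C\delta a_j^{-p-d/2}\|\varphi'\|_2.\tag{6}$$
Here $\xi_j$ is a centered linear Gaussian process with known covariance. Its values on functions with disjoint supports are independent, and it extends continuously to $H_0^1(I)$.

Say that $\theta$ is *observed at level $\varepsilon$* if we observe $Z(\varphi)=\int\theta\varphi+\xi(\varphi)$, where $\xi$ is a known multiple of some $\xi_j$ and $\operatorname{sd}\xi(\varphi)\le\varepsilon\|\varphi'\|_2$. Say that an estimator *has error $(\sigma,\rho)$* if its error equals $\xi(\varphi)+R$, with
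$$\operatorname{sd}\xi(\varphi)\le C\sigma,\qquad \mathbb E|R|\le C\rho.$$
The function $\varphi\in H_0^1(I)$ must be nonrandom but may depend on the unknown parameter.

Within each residue class of $j$ modulo three the annuli are disjoint, so the $\xi_j$ are independent. A sum of estimators with errors $(\sigma_j,\rho_j)$, one from each annulus, thus has mean absolute error at most
$$C\Big(\sum_j\sigma_j^2\Big)^{1/2}+C\sum_j\rho_j.\tag{7}$$

## 3 A plug-in estimator without an ellipticity bound

Let $\chi$ be supported in $I_0$ with bounded $C^4$ norm. Fix a smooth even kernel $k\ge0$ of integral one, supported in $[-r_0,r_0]$, where $2r_0<\operatorname{dist}(I_0,\partial I)$. Write $k_\ell=\ell^{-1}k(\cdot/\ell)$. For $x\in I_0$ and $\ell\le2$, the estimate $\widehat\theta_\ell(x)=Z(k_\ell(x-\cdot))$ has mean $k_\ell*\theta(x)$ and variance at most $C\varepsilon^2\ell^{-3}$. For $G\in C_c^\infty(\mathbb R)$ and $\ell\le1$, form the Richardson extrapolation
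$$S(G,\ell)=\int\chi\Big(\frac43G(\widehat\theta_\ell)-\frac13G(\widehat\theta_{2\ell})\Big).$$
In this section $\beta=\max(1,t)$.

**Lemma 2.** *Let $0<t\le2$. Suppose that $\|\theta\|_{L^\infty(\mathbb R)}\le C$ and $\|\theta-c\|_{H^t(\mathbb R)}\le C\Lambda$ for some constant $c$, and that $\theta$ is observed at level $\varepsilon\le\Lambda$. Put $\ell=(\varepsilon/\Lambda)^{2/(2t+3)}$. Then $S(G,\ell)$ estimates $\int\chi G(\theta)$ with error*
$$\big(\varepsilon(1+\Lambda)^{1/\beta},\ \Lambda^2\ell^{2t}+\varepsilon\ell^{1/2}\big).$$
*If $t\ge1$ and $\chi G'(\theta)=0$, the Gaussian part vanishes.*

*Proof.* Expand $G$ to first order at $\theta(x)$. Since $k$ is even, $\|k_\ell*\theta-\theta\|_2\le C\Lambda\ell^t$. Since also $\varepsilon^2\ell^{-3}=\Lambda^2\ell^{2t}$, the quadratic remainder has mean absolute value at most $C\Lambda^2\ell^{2t}$.

With $\bar k=\frac43k_\ell-\frac13k_{2\ell}$, the linear term is
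$$\int\chi G'(\theta)(\bar k*\theta-\theta)+\xi\big(\bar k*(\chi G'(\theta))\big).$$
Write $\chi G'(\theta)=G'(c)\chi+b$. The composition estimate gives $\|b\|_{H^t}\le C\Lambda$. The Fourier transform of $\bar k$ differs from one by at most $C\min(1,|\ell\omega|^4)$, and hence by at most $C|\ell\omega|^{2t}$. In the integral, $b$ therefore contributes at most $C\Lambda^2\ell^{2t}$. The term $G'(c)\chi$ contributes at most $C\Lambda\ell^4\le C\varepsilon\ell^{1/2}$.

If $t\ge1$, interpolation between $L^2$ and $H^t$ gives $\|\chi G'(\theta)\|_{H^1}\le C(1+\Lambda)^{1/t}$, and we take the whole noise term as the Gaussian part. If $t<1$, we take only $G'(c)\xi(\bar k*\chi)$. The rest has standard deviation at most $C\varepsilon\Lambda\ell^{t-1}\le C\Lambda^2\ell^{2t}$ and goes into the remainder. □

Conductivities in $\mathcal F$ may come arbitrarily close to zero, so their reciprocals need not obey any uniform bound. We deal with this by estimating each dyadic range of values at its own bandwidth.

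**Lemma 3.** *Let $1/2<t\le2$ and $0<\varepsilon\le L\le1$. Suppose that $0<F\le1$ on $I$, that $\inf_c\|F-c\|_{H^t(I)}\le L$, and that $1/F$ is observed at level $\varepsilon$. Put $\lambda=(\varepsilon/L)^{2/(2t+3)}$. There is an estimator of $\int\chi F$ with error*
$$\big(\varepsilon,\ L^2\lambda^{2t}+\varepsilon\lambda^{1/2}\big),$$
*uniformly in $F$. For $t\ge1$ the first entry can be replaced by $\varepsilon\|F\|_{L^\infty(I)}$.*

*Proof.* Choose $G\in C_c^\infty(1/2,2)$ with $\sum_{i\in\mathbb Z}2^iyG(2^iy)=1$ for $y>0$. Since $F\le1$,
$$F=\sum_m mG(m/F),\qquad m=1,\tfrac12,\tfrac14,\dots.$$
The function $m/F$ is observed at level $m\varepsilon$. From these data compute $S_m=S(G,\ell_m)$, where
$$\Lambda_m=Lm^{-\beta},\qquad \ell_m=(m\varepsilon/\Lambda_m)^{2/(2t+3)}\le\lambda.$$
Our estimator is $\sum_m mS_m$. The series converges because $|S_m|\le C$.

Extend $F$ so that $\|F-c\|_{H^t(\mathbb R)}\le CL$. Let $P$ be smooth, positive and nonincreasing on $\mathbb R$, with compactly supported derivative and $P(v)=1/v$ on $[1/8,8]$. Put $\theta_m=P(F/m)$. Then $G(\theta_m)=G(m/F)$ on $I$, and
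$$\|\theta_m-P(c/m)\|_{H^t(\mathbb R)}\le C\Lambda_m.\tag{8}$$
For $t\le1$ this holds because $P$ is Lipschitz. For $t>1$, multiplication by $P'(F/m)$ has norm at most $C$ on $L^2$ and at most $C/m$ on $H^1$. Its norm on $H^{t-1}$ is then at most $Cm^{1-t}$, and applying it to $F'/m$ gives (8).

Let $\widetilde S_m$ be the statistic obtained from $S_m$ by replacing the signal $m/F$ with $\theta_m$ and keeping the same noise. Lemma 2 applies to $\widetilde S_m$. We claim that
$$\mathbb E|S_m-\widetilde S_m|\le C\Lambda_m^2\ell_m^{2t}.\tag{9}$$

Let $o(x)$ be the oscillation of $F$ on $I_x=[x-2r_0\ell_m,x+2r_0\ell_m]$. For $t<1$, the scaled Sobolev embedding gives $o(x)^2\le C\ell_m^{2t-1}[F]_{H^t(I_x)}^2$, with the Gagliardo seminorm. For $t\ge1$, Hölder's inequality gives $o(x)^{2t}\le C\ell_m^{2t-1}\int_{I_x}|F'|^{2t}$, and $H^{t-1}(\mathbb R)\subset L^{2t}(\mathbb R)$. In both cases, integration in $x$ yields
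$$\int_{I_0}o(x)^{2\beta}\,dx\le CL^2\ell_m^{2t}.$$
The set where $o(x)>m/8$ thus has measure at most $C\Lambda_m^2\ell_m^{2t}$. The integrands of both statistics are bounded, so its contribution satisfies (9).

At any other $x$, one of the following holds throughout $I_x$:
$$1/8\le F/m\le8,\qquad F/m\le1/4,\qquad F/m\ge4.$$
In the first case the two integrands agree. In the other cases, $m/F$ and $\theta_m$ are both at least $4$ or both at most $1/4$. The same is true of their kernel averages, because $k\ge0$. Both integrands then vanish unless one of the two kernel noises exceeds $1/4$ in absolute value. This has probability at most $C(m\varepsilon)^2\ell_m^{-3}=C\Lambda_m^2\ell_m^{2t}$, which proves (9).

It remains to sum over $m$. We have
$$m\Lambda_m^2\ell_m^{2t}=L^2\lambda^{2t}\,m^{(6t+3-6\beta)/(2t+3)},$$
and the exponent of $m$ is positive since $t>1/2$. The other remainders sum to at most $C\varepsilon\lambda^{1/2}$. The Gaussian part of $m\widetilde S_m$ has standard deviation at most $Cm^2\varepsilon(1+\Lambda_m)^{1/\beta}\le Cm\varepsilon$. For $t\ge1$ it vanishes when $m\ge2\|F\|_{L^\infty(I)}$. Summing these bounds gives both assertions. □

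## 4 Upper bounds by summation over scales

For $s\le1/2$ the constant estimator $\Phi(1)$ has bounded risk. Let $s>1/2$ and put $F_j=f_j/(C_1M_j)$ with $C_1$ large. Then $F_j\le1$ by (3). By (6), $1/F_j$ is observed at level $\varepsilon_j=C_2\delta M_ja_j^{-p-d/2}$. Define
$$L_j=\frac{a_j^{s-d/2}}{M_j}\le1,\qquad y_j=\frac{\varepsilon_j}{L_j}=C_2\delta M_j^2a_j^{-s-p},\qquad v_j=M_j^2a_j^{d/2-p}.$$
The ratios $y_{j+1}/y_j$ are bounded above and are at least $2^{D_0}$, where $D_0=p+\max(s,d-s)$. Let $J$ be the last index with $y_J\le1$. Then
$$J\asymp\log N,\qquad a_J^{s+p}\asymp\delta M_J^2,\qquad a_J^{s+d/2}\asymp\delta v_J.\tag{10}$$
In (2), the integral $\int\chi_jF_j$ carries the weight $C_1a_j^dM_j$, and $a_j^dM_j\varepsilon_j=C_2\delta v_j$.

If $s>3/2$, apply Lemma 3 with $t=\min(s,2)$ and $L=1$. Since $4t/(2t+3)>1$ and $\varepsilon_j\le y_j$, its remainder is at most $C\varepsilon_jy_j^\nu$ for some $\nu>0$. The weighted remainders sum to at most $C\delta\max_{j\le J}v_j$.

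If $s\le3/2$, use (4) and apply Lemma 3 with $t=s$ and $L=L_j$. The second remainder term is treated as before. The first is $L_j^2y_j^\gamma$, where $\gamma=4s/(2s+3)$. Its weighted sum is at most
$$C\sum_{j\le J}a_j^{s+d/2}(a_J/a_j)^{\gamma D_0}\le Ca_J^{s+d/2}.$$
Indeed, $\gamma(p+s)>2s$ and $\gamma>1/2$, so
$$\gamma D_0=\gamma(p+s)+\gamma(d-2s)_+>2s+(d/2-s)_+\ge s+d/2.$$

In both cases (2), (7) and (10) give
$$\mathfrak R_N(\mathcal F)\le C\delta\Big(\sum_{j\le J}v_j^2\Big)^{1/2}.\tag{11}$$

Suppose first that $s\ge d/2$. For $d<2p$ the $v_j$ grow geometrically, and (11) is of order $a_J^{s+d/2}$. For $d=2p$ it is of order $\delta M_J^2\sqrt J$. For $d>2p$ it is of order $\delta$. By (10) these are the rates in Theorem 1.

Suppose now that $s<d/2$, so that $v_j=a_j^{2s-d/2-p}$. If $4s<d+2p$, the bound is of order $a_J^{s+d/2}$ with $a_J^{d+p-s}\asymp\delta$. If $4s>d+2p$, it is of order $\delta$.

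At equality, $v_j=1$ and (11) loses a logarithm. In this case $s>p$, so the last assertion of Lemma 3 is available. By (5), the Gaussian parts contribute only
$$C\delta\Big(\sum_j\|F_j\|_\infty^2\Big)^{1/2}\le C\delta.$$
The remainders and the error in (2) are also $O(\delta)$. This proves all upper bounds in Theorem 1.

On $\mathcal F_K$ with $s\ge d/2$, the same argument runs with $M_j=1$. At $s=d/2$ we use (4) and $f\le K$ in place of (3). The resulting bound is $C\mathfrak r_N$.

## 5 Lower bounds from conducting cores and insulating shells

We need a dyadic version of Moser's logarithmic functions [6]. In any dimension $d\ge1$, put $\Sigma_n(x)=\sum_{0\le i<n}\kappa(2^i|x|)$. Then
$$|\widehat{\Sigma_n}(\omega)|\le C\sum_{i<n}2^{-id}(1+2^{-i}|\omega|)^{-d-1}\le C(1+|\omega|)^{-d}\min(1,2^n/|\omega|),$$
and therefore
$$\|\Sigma_n\|_{H^{d/2}(\mathbb R^d)}^2\le Cn.\tag{12}$$

For each $n\ge1$ there is a smooth radial $f_*\ge1$ with $\|f_*-1\|_{H^s}\le\eta/2$ that equals a constant $A\asymp M_n$ on $\{|x|\le a_n\}$. According as $s$ is less than, equal to or greater than $d/2$, take
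$$f_*=1+cM_n\kappa(2^{n-1}|x|),\qquad f_*=1+cn^{-1/2}\Sigma_n,\qquad f_*=1,$$
with $c>0$ small.

Fix $j_0\ge1$ with $\psi\ge\psi(0)/2$ on $\{|x|\le a_{j_0}\}$, and let $n\ge j_0$. Fix a nonzero $\zeta\in C_c^\infty(1/2,1)$ with $0\le\zeta\le1$, and put $\zeta_j(x)=\zeta(|x|/a_j)$. For finitely many $\tau_j\in[0,1/(2A)]$, $j\ge n$, define $f$ by
$$\frac1f=\frac1{f_*}-\sum_j\tau_j\zeta_j,\qquad\text{so that}\qquad f-f_*=A^2\sum_j\frac{\tau_j\zeta_j}{1-A\tau_j\zeta_j}.$$
Scaling and positivity give
$$\|f-f_*\|_{H^s}\le CA^2\sum_j\tau_ja_j^{d/2-s},\qquad \Phi(f)-\Phi(f_*)\ge cA^2\sum_j\tau_ja_j^d.\tag{13}$$
By (1), $|u_f-u_{f_*}|\le\sum_j\tau_ja_j^p\mathbf 1_{\{|x|<a_j\}}$. After normalization in $L^2$, these indicators have inner products $2^{-|i-j|d/2}$. Hence
$$\|u_f-u_{f_*}\|_2^2\le C\sum_j\tau_j^2a_j^{2p+d}.\tag{14}$$
The core thus multiplies the functional gap by $A^2$ and leaves the signal unchanged.

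Whenever $f\in\mathcal F$ and (14) is $O(\delta^2)$, Le Cam's two-point inequality bounds the risk below by a multiple of the gap. We make three choices, each with a small constant $c$.

First take $n=j_0$ and the single coefficient $\tau_n=c\delta$. This gives the lower bound $N^{-1/2}$ for every $s$.

Next take $n=J$ from (10) and the single coefficient $\tau_J=ca_J^{s-d/2}/A^2$. Then $A\tau_J\le Cc$ and $\|f-f_*\|_{H^s}\le Cc$. The distance between the potentials is at most $Ca_J^{s+p}/A^2\le C\delta$. The gap is at least a multiple of $a_J^{s+d/2}$.

Finally, let $d=2p$ and $s\ge d/2$. Take $n=\lfloor c\log N\rfloor$ and $\tau_j=\delta n^{-1/2}a_j^{-d}$ for $n\le j<2n$. For small $c$, both $\max_jA\tau_j$ and the Sobolev bound in (13) tend to zero. The right side of (14) is $C\delta^2$, and the gap is at least a multiple of $\delta M_n^2\sqrt n$.

These bounds match Section 4 and prove Theorem 1 for $s>1/2$. With $f_*=1$ and $M_j=1$, all three choices stay in $\mathcal F_K$ when $s\ge d/2$, and they prove Theorem 2 in that range. With $f_*=1$, the first choice stays in $\mathcal F_K$ for every $s$.

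Now let $s\le1/2$. Take $f_*=1+c\zeta_{j_0}$ with $\|f_*-1\|_{H^s}\le\eta/2$, so that $\Phi(f_*)>\Phi(1)$. By (1), the profile $u_{f_*}-u_1$ is continuous, nonincreasing and zero at $r=1$. It is therefore a uniform limit of finite sums $\sum_ib_i\mathbf 1_{\{r<r_i\}}$ with $b_i>0$ and distinct $r_i\in(0,1)$. Fix one such sum. We will produce its jumps with thin insulating shells.

In dimension one, put $\phi_n=(\Sigma_{2n}-\Sigma_n)/n$. This function takes values in $[0,1]$, equals one near zero and is supported in $[-2^{-n},2^{-n}]$. By (12), it tends to zero in $H^{1/2}(\mathbb R)$. For large $n$ set
$$f^{(n)}(r)=f_*(r)\Big(1-\sum_i\tau_i\phi_n(r-r_i)\Big).$$
As $\tau_i$ increases from $0$ to $1$, the integral of $r^{p-1}(1/f^{(n)}-1/f_*)$ over $|r-r_i|\le2^{-n}$ increases continuously from $0$ to $\infty$. Choose $\tau_i<1$ so that it equals $b_i$.

Then $f^{(n)}$ is a smooth conductivity and $f^{(n)}\to f_*$ in $H^s(\Omega)$. By (1) and dominated convergence,
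$$u_{f^{(n)}}\to u_{f_*}-\sum_ib_i\mathbf 1_{\{r<r_i\}}\quad\text{in }L^2(\Omega).$$
So $\mathcal F$ contains conductivities whose potentials are arbitrarily close to $u_1$ and whose functionals are arbitrarily close to $\Phi(f_*)$. For every $N$ the risk is at least $(\Phi(f_*)-\Phi(1))/2$. This completes the proof of Theorem 1.

## 6 The experiment with bounded contrast

It remains to prove Theorem 2 for $0<s<d/2$. At radius $a$, the Sobolev bound permits oscillations of fixed amplitude and wavelength $a^{d/(2s)}$. Let $w_j=a_j^{d/(2s)-1}$ be this wavelength after rescaling to $I$. In this section put
$$\varepsilon_j=C_2\delta a_j^{-p-d/2},\qquad y_j=\varepsilon_jw_j^{-3/2}=C_2\delta a_j^{-D},\qquad D=p+\frac d2+\frac32\Big(\frac d{2s}-1\Big)=\frac d{2\alpha}.$$
Then $1/f_j$ is observed at level $\varepsilon_j$, and
$$a_j^d\asymp N^{-\alpha}y_j^{-2\alpha}.\tag{15}$$

Let $t=\min(s,2)$ and $\gamma=4t/(2t+3)$. If $s\le2$, then $\gamma>2\alpha$ because $2p>3$. If $s>2$, then $\gamma=8/7$. In either case $\gamma>\min(1,2\alpha)$.

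Interpolating (3) with the $L^2$ bound from $f_j\le K$ gives $\|f_j\|_{H^t(I)}\le Cw_j^{-t}$. Extend $f_j$ to $\mathbb R$ by higher-order reflection and a cutoff, keeping its $L^\infty$ and $H^t$ bounds up to constants. Take $G\in C_c^\infty(0,\infty)$ with $G(y)=1/y$ on $[K^{-1},K]$, and put $\theta=G(f_j)$. On $I$ we have $\theta=1/f_j$ and $G(\theta)=f_j$. The composition estimate gives $\|\theta\|_{H^t(\mathbb R)}\le Cw_j^{-t}$.

When $y_j\le1$, Lemma 2 with $\Lambda=w_j^{-t}$ estimates $\int\chi_jf_j$ with mean absolute error at most
$$C(y_j^\gamma+\varepsilon_j/w_j)=C(y_j^\gamma+y_jw_j^{1/2}).\tag{16}$$

*The upper bound for $\alpha\ge1/2$.* Let $J$ be the last index with $y_J\le1$. Here $\gamma>1$ and $a_j^d\le a_j^D=C_2\delta/y_j$. Lemma 1 and (16) bound the risk by
$$Ca_J^d+C\delta\sum_{j\le J}\big(y_j^{\gamma-1}+w_j^{1/2}\big)\le C\delta.$$
The matching lower bound was proved in Section 5.

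*The upper bound for $\alpha<1/2$.* Put $Q=\exp(c_0\sqrt{\log N})$, with $c_0>0$ to be chosen, and let $J$ be the last index with $y_J\le Q$. By (15), the central error in Lemma 1 is at most $CN^{-\alpha}Q^{-2\alpha}$. By (16), the annuli with $y_j\le1/Q$ contribute at most $CN^{-\alpha}Q^{2\alpha-\min(1,\gamma)}$.

The remaining weights $a_j^d$ sum to at most $CN^{-\alpha}Q$. It therefore suffices to estimate $\int\chi_jf_j$ within $CQ^{-2}$ when $1/Q<y_j\le Q$. For these indices and large $N$ we have $w_j\le N^{-c_1}$, with $c_1>0$ independent of $c_0$.

Take $\ell=w_jQ^{-2/t}$, so that $\|k_\ell*\theta-\theta\|_2\le CQ^{-2}$. On $I_0$, the function $\mu=1-(k_\ell*\theta)/K$ lies in $[0,1-K^{-2}]$. The geometric series for $1/(k_\ell*\theta)$ then gives
$$\Big\|f_j-K^{-1}\sum_{l=0}^n\mu^l\Big\|_{L^2(I_0)}\le CQ^{-2},\qquad n=\lceil2K^2\log Q\rceil.$$

The variable $X=1-\widehat\theta_\ell(x)/K$ is normal with mean $\mu(x)$ and known standard deviation $\sigma\le CQ^{1+3/t}$. With $W$ an independent standard normal variable, define the Hermite polynomial
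$$U_l(x)=\mathbb E\big[(X+\sqrt{-1}\,\sigma W)^l\mid X\big].$$
It has mean $\mu(x)^l$. Jensen's inequality and Gaussian moment bounds show that its root mean square is at most $(1+2\sigma\sqrt{2l})^l$. Hence $U=K^{-1}\sum_{l\le n}U_l$ satisfies
$$\mathbb EU(x)^2\le\exp(C\log^2Q)=N^{Cc_0^2}.$$
Values of $U$ at points more than $2r_0\ell$ apart are independent. Thus $\operatorname{Var}\int\chi_jU\le C\ell N^{Cc_0^2}\le CN^{Cc_0^2-c_1}$. For small $c_0$ this is at most $Q^{-4}$, and $\int\chi_jU$ has the required accuracy.

*The lower bound for $\alpha<1/2$.* Define $a$ by $\sqrt N\,a^D=e^{-\sqrt{\log N}}$, and put
$$n=\lceil a^{1-d/(2s)}\rceil,\qquad \ell=\frac a{2n}\asymp a^{d/(2s)}.$$
Since $2D>3(d/(2s)-1)$, we have $N^c\le n\le N^{1/3}$ for large $N$. Divide $\{a/2<|x|<a\}$ into $n$ shells of thickness $\ell$, with inner radii $r_1,\dots,r_n$. Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $|\phi'|\le2^{1-p}$, and set
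$$q_i(r)=(a/r)^{p-1}\phi'\Big(\frac{r-r_i}\ell\Big),\qquad \frac1{f_z}=1+\sum_iz_iq_i,\qquad z\in[0,\tau]^n.$$
Here $|q_i|\le1$ and $\tau\le1/2$. The derivatives of $f_z-1$ of order $l$ are at most $C_l\tau\ell^{-l}$ and are supported in a set of volume $Ca^d$. By interpolation, $\|f_z-1\|_{H^s}\le C\tau a^{d/2}\ell^{-s}\le C\tau$. So all $f_z$ lie in $\mathcal F_K$ for a small fixed $\tau$.

By (1),
$$u_{f_z}-u_1=a^{p-1}\ell\sum_iz_i\phi\Big(\frac{r-r_i}\ell\Big).$$
The functions multiplying the $z_i$ have disjoint supports and $L^2(\Omega)$ norms at most $Ca^{p-1}\ell(a^{d-1}\ell)^{1/2}\le Ca^D$. On this family the data reduce to independent normal variables of variance one and means $\mu_iz_i$, where $0<\mu_i\le Ce^{-\sqrt{\log N}}$.

Let $m$ be the least even integer with $m\ge\sqrt{\log N}$. Let $\nu_+$ and $\nu_-$ be the laws of $\tau/m$ times a binomial $(m,1/2)$ variable conditioned to be even and odd, respectively. For every smooth $T$, the finite difference formula gives
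$$\int T\,d(\nu_+-\nu_-)=2^{1-m}\int_{[0,\tau/m]^m}T^{(m)}(t_1+\dots+t_m)\,dt.\tag{17}$$
Give $z$ the two product priors $\nu_\pm^{\otimes n}$.

The $m$th derivative of the standard normal density has $L^1$ norm at most $\sqrt{m!}$. By (17), the two mixtures in coordinate $i$ are within $\mu_i^m$ in total variation. The full mixtures are therefore within $nC^m/N\to0$.

Up to a constant, $\Phi(f_z)=\sum_iT_i(z_i)$, where $T_i(z)$ is the integral of $\psi/(1+zq_i)$ over the $i$th shell. Since $m$ is even and $|q_i|\ge c$ on a fixed fraction of that shell,
$$T_i^{(m)}(z)=m!\int\frac{\psi q_i^m}{(1+zq_i)^{m+1}}\ge m!\,c^ma^{d-1}\ell,\qquad0\le z\le\tau.$$
By (17) and $m!\ge(m/e)^m$, the two prior means of $\Phi(f_z)$ differ by at least $c_2^ma^d$ for some $c_2>0$. Under either prior the standard deviation is at most $Ca^d/\sqrt n=o(c_2^ma^d)$.

An estimator with maximal risk $o(c_2^ma^d)$ would distinguish the two mixtures, by comparison with the midpoint of the prior means. This contradicts the total variation bound. Since $a^d=N^{-\alpha}e^{-2\alpha\sqrt{\log N}}$, we obtain
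$$\mathfrak R_N(\mathcal F_K)\ge c\,c_2^ma^d\ge N^{-\alpha}e^{-C\sqrt{\log N}},$$
which completes the proof of Theorem 2.
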